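# A Tangent Rule for the Misspecification-Averse Newsvendor

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A newsvendor describes demand by an ambiguity set, but suspects that the set itself is wrong. She therefore evaluates an order against every demand distribution, adding a penalty proportional to its optimal-transport cost from the set. Liu, Chen, Wang, and Wang (2024) found the optimal order for the mean-variance set and the quadratic cost. We relax both restrictions.

**Methodology/results:** We solve the problem for every convex transport cost and every convex ambiguity set with a property we call flatness. All sets defined by upper bounds on expectations of convex functions are flat. An optimal order is $\varphi(m)+\varphi'(m)(q^\star_\infty-m)$. Here $q^\star_\infty$ is an optimal order under ambiguity alone, $m$ is its worst-case profit divided by the unit margin, and $\varphi$ is an explicit transform of the cost. Convexity of $\varphi$ and flatness are both necessary for the accompanying profit formula to hold in general. For the mean-variance set we also treat arbitrary lower semicontinuous costs, by reducing the problem to a concave maximization in one variable.

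**Managerial implications:** For convex costs and flat convex sets, the order and profit under ambiguity alone are all one needs to know about the set. For the mean-variance set, misspecification aversion never raises a positive, unique Scarf order if the cost is an increasing function of distance. A cost that depends on the demand level can raise it, by a factor of at most $4/3$, and this constant is sharp.

## 1. Introduction

Scarf (1958) showed how to order when only the mean and variance of demand are known. Such statistics are usually estimated from past sales, so the true distribution may fail to match them. Liu et al. (2024) account for this by letting nature leave the ambiguity set, at a charge of $\alpha$ per unit of quadratic transport cost.

Their main result, Theorem 2, can be stated as follows. Let $p$ be the price, and let $0<v_1<v_2$ be the support points of Scarf's worst-case distribution. The optimal order is

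$$
q^\star_\alpha=\begin{cases}\dfrac{v_1+v_2}{2}-\dfrac{p}{4\alpha}, & \alpha\ge \dfrac{p}{2v_1},\\[3mm] \dfrac{\alpha}{p}\,v_1v_2, & \alpha<\dfrac{p}{2v_1}.\end{cases}\tag{1}
$$

Their proof constructs primal and dual solutions case by case, using the quadratic form of both the moment constraint and the cost. We show that (1) is one instance of a rule that needs neither.

### 1.1. Summary of Main Contributions

**Tangent rule.** For every flat convex ambiguity set and every cost with a convex transform, we give the optimal value and all optimal orders in terms of the solution under ambiguity alone (Theorem 1). This yields closed forms for all costs $|u-v|^r$ with $r\ge1$, combined with a central absolute moment of any order $n\ge 1$ or with the set of Delage and Ye (2010).

**Necessity of the assumptions.** The profit formula holds for all mean-variance sets only if the transform is convex. For a given convex set, it holds for the quadratic cost at all $\alpha$ only if the set is flat at the profit margin (Theorem 2).

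**Arbitrary costs.** For the mean-variance set we remove convexity of the cost. In the nondegenerate case $v_1>0$, we characterize the optimal orders through a scalar concave problem and determine their exact supremum over all costs (Theorem 3).

**Further consequences.** The rule extends to several products linked by additive convex moment constraints (Theorem 4). For the mean-variance set, the squared Gelbrich distance gives the same objective as the quadratic transport cost (Proposition 4).

### 1.2. Related Works

**Newsvendor with moment conditions.** Scarf's model has been extended to mean absolute deviation (Ben-Tal and Hochman 1976), other moments (Das et al. 2021), general dispersion measures (Kleer et al. 2024), and distortion risk preferences (Li et al. 2025). Li et al. (2026) study distorted utilities under moment constraints. They obtain global solutions for convex piecewise-linear losses and necessary conditions for general utilities. In these works the demand distribution stays inside the ambiguity set.

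**Optimal transport.** Absorbing a transport penalty into the payoff is standard; see Blanchet and Murthy (2019), Bartl et al. (2020), and Gao and Kleywegt (2023). Bartl et al. (2020) and Lee et al. (2021) give explicit results around a single reference distribution, for average value-at-risk and the newsvendor, respectively. Nguyen et al. (2021) compute worst-case risk measures over Gelbrich balls.

**Quantile methods.** We use two established ideas. The first is the conjugacy between expected shortfalls and integrated quantiles (Rockafellar and Uryasev 2000, Ogryczak and Ruszczyński 2002). The second is averaging a quantile function over an interval. Closedness under this operation was used by Pesenti et al. (2025) to convexify distortion riskmetrics, and our sufficient condition for flatness is a variant of theirs.

**Model misspecification.** The decision criterion follows Cerreia-Vioglio et al. (2025) and Liu et al. (2023). The newsvendor model, and its interpretation as a transform of demand, are due to Liu et al. (2024).

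### 1.3. Research Gaps

Besides (1), Liu et al. (2024) solve a total variation penalty, a Wasserstein ambiguity set, and a multi-product model with a sum-of-variance constraint, each by a separate calculation. They state that the Gelbrich distance gives no analytical solution (footnote 5), and they handle the Delage–Ye set numerically even without misspecification.

To our knowledge, there is no earlier ordering rule for a general class of costs and ambiguity sets in this model. Our results complement their Wasserstein-set result rather than contain it, since a Wasserstein ball need not be flat.

### 1.4. Notation

Let $\mathcal P$ be the set of probability distributions on $\mathbb R_+$. We write $G^{-1}$ for the left quantile function of $G$ and $\delta_v$ for the point mass at $v$. A set of distributions is convex if it is closed under mixtures. One-sided derivatives are denoted by $f'_-$ and $f'_+$, with $f'_-(0)=0$. Monotonicity is meant weakly. All proofs are in the E-Companion.

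## 2. Model

Fix a price $p$ and a unit cost $c\in(0,p)$. Write $\kappa=(p-c)/p$ and $\pi(q,u)=p\min\{q,u\}-cq$. Given a nonempty set $\mathcal A\subseteq\mathcal P$, the ambiguity-averse newsvendor solves

$$
\Pi^\star_\infty=\sup_{q\ge0}\ \inf_{G\in\mathcal A}\mathbb E_G[\pi(q,\tilde v)].\tag{Ambiguity}
$$

A *transport cost* is a lower semicontinuous function $k:\mathbb R_+^2\to[0,\infty]$ with $k(v,v)=0$. Let $d_k(F,\mathcal A)$ be the infimum of $\mathbb E[k(\tilde u,\tilde v)]$ over all couplings with $\tilde u\sim F$ and $\tilde v\sim G\in\mathcal A$. For $\alpha\in(0,\infty)$, the misspecification-averse newsvendor solves

$$
\Pi^\star_\alpha=\sup_{q\ge0}\Pi_\alpha(q),\qquad \Pi_\alpha(q)=\inf_{F\in\mathcal P}\big\{\mathbb E_F[\pi(q,\tilde u)]+\alpha\, d_k(F,\mathcal A)\big\}.\tag{Misspecification}
$$

For $t\in(0,1)$, define

$$
m_G(t)=\frac1t\int_0^tG^{-1}(w)\,dw,\qquad m(t)=\inf_{G\in\mathcal A}m_G(t),\qquad L(t)=t\,m(t),
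$$

and abbreviate $m=m(\kappa)$. If $\mathcal A$ is convex, Lemma EC.1 shows that $L$ is convex and that

$$
\Pi^\star_\infty=(p-c)\,m,\qquad\text{with optimal orders }\ q^\star_\infty\in[L'_-(\kappa),L'_+(\kappa)].\tag{2}
$$

Since $m(t)$ is increasing, every such order satisfies $q^\star_\infty\ge m$.

For $\mu,\sigma>0$, the mean-variance set $\mathcal A(\mu,\sigma)$ consists of all $G\in\mathcal P$ with mean $\mu$ and variance $\sigma^2$. For this set we write

$$
\rho_t=\sqrt{(1-t)/t},\qquad \rho=\rho_\kappa,\qquad v_1=\mu-\sigma\rho,\qquad v_2=\mu+\sigma/\rho.
$$

## 3. Decision Criterion via Distributional Transform

Define the *transform* of the cost by

$$
\varphi(v)=\min_{0\le u\le v}\Big\{u+\frac\alpha p\,k(u,v)\Big\}.
$$

The next result extends Theorem 1 of Liu et al. (2024). Unlike their transform, $\varphi$ does not depend on the order quantity.

**Proposition 1 (Distributional Transform).** *The function $\varphi$ is lower semicontinuous, satisfies $0\le\varphi(v)\le v$, and*

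$$
\Pi_\alpha(q)=\inf_{G\in\mathcal A}\mathbb E_G[\pi(q,\varphi(\tilde v))]\qquad\text{for all }q\ge0.
$$

*If $k$ is jointly convex, then $\varphi$ is convex. Whenever $\varphi$ is convex, it is increasing and 1-Lipschitz. If $k(u,v)=h(|u-v|)$ with $h$ convex, then*

$$
\varphi(v)=\int_0^v\min\{1,\alpha h'_+(x)/p\}\,dx,\tag{3}
$$

*where $h'_+=\infty$ wherever $h=\infty$.*

## 4. Optimal Solution and Sensitivity Analysis

### 4.1. Flat Ambiguity Sets

We call $\mathcal A$ *flat at $t$* if

$$
\inf_{G\in\mathcal A}\int_0^t|G^{-1}(w)-m(t)|\,dw=0,
$$

and *flat* if this holds at every $t\in(0,1)$. In words, nature can approach the lowest tail mean with a lower tail that is nearly constant.

**Proposition 2 (Flat Sets).** *The following sets are convex and flat whenever they are nonempty.*

*(i) The distributions with finite mean that satisfy any given family of constraints $\mathbb E_G[\psi_j(\tilde v)]\le\beta_j$, where each $\psi_j:\mathbb R_+\to\mathbb R$ is convex.*

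*(ii) The distributions with $\mathbb E_G[\tilde v]=\mu>0$ and $\mathbb E_G[\psi(\tilde v)]=\beta$, where $\psi:\mathbb R_+\to\mathbb R$ is convex and $\psi(v)/v\to\infty$ as $v\to\infty$.*

*In (i), $m(t)$ is the infimum of all $x\ge0$ such that $t\delta_x+(1-t)\delta_y\in\mathcal A$ for some $y\ge x$. In (ii), $m(t)$ is unchanged if "$=\beta$" is replaced by "$\le\beta$".*

Class (i) allows any combination of a known or bounded mean, a support interval, and upper bounds on convex dispersion measures or stop-loss values. Class (ii) contains $\mathcal A(\mu,\sigma)$.

### 4.2. Analytical Solution

**Theorem 1 (Tangent Rule).** *Let $\mathcal A$ and $\varphi$ be convex. For an optimal order $q^\star_\infty$ of Ambiguity and a slope $s\in[\varphi'_-(m),\varphi'_+(m)]$, put*

$$
\boxed{\,q^\star_\alpha=\varphi(m)+s\,(q^\star_\infty-m)\,},\qquad m=\frac{\Pi^\star_\infty}{p-c}.\tag{4}
$$

*(i) We have $0\le q^\star_\alpha\le\varphi(q^\star_\infty)\le q^\star_\infty$ and $\Pi_\alpha(q^\star_\alpha)\ge(p-c)\varphi(m)$.*

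*(ii) If $\mathcal A$ is flat at $\kappa$, every order (4) is optimal for Misspecification, and*

$$
\Pi^\star_\alpha=(p-c)\,\varphi(m).\tag{5}
$$

*(iii) If $\mathcal A$ is flat, there are no other optimal orders.*

*(iv) If $k(u,v)=h(|u-v|)$ with $h$ convex, the smallest and largest orders (4) are increasing in $\alpha$.*

The order is thus read off the tangent line to $\varphi$ at $m$, evaluated at $q^\star_\infty$. Substituting (3) into (4) gives the following formulas.

**Corollary 1 (Power Costs).** *Let $\mathcal A$ be convex and flat at $\kappa$, and let $k(u,v)=|u-v|^r$. For $r=1$, the order $\min\{1,\alpha/p\}\,q^\star_\infty$ is optimal. For $r>1$, with $\theta=(p/(r\alpha))^{1/(r-1)}$, an optimal order is*

$$
q^\star_\alpha=\begin{cases}q^\star_\infty-(1-1/r)\,\theta, & m\ge\theta,\\[1mm] \dfrac\alpha p\,m^{r-1}\big(r\,q^\star_\infty-(r-1)m\big), & m<\theta.\end{cases}
$$

The inputs $m$ and $q^\star_\infty$ come from the familiar two-point calculation in Proposition 2.

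**Example 1 (Central Moments).** Let the mean be $\mu$ and let $\mathbb E|\tilde v-\mu|^n\le\sigma^n$ for a real $n\ge1$. For $n>1$ the constraint may also be an equality. Put $A(t)=t^{1-n}+(1-t)^{1-n}$.

A two-point law with mean $\mu$ and mass $t$ at $x\le\mu$ has $\mathbb E|\tilde v-\mu|^n=(t(\mu-x))^nA(t)$. Hence $L(t)=(t\mu-\sigma A(t)^{-1/n})^+$. When $L(\kappa)>0$,

$$
m=\mu-\frac{\sigma}{\kappa A(\kappa)^{1/n}},\qquad q^\star_\infty=\mu+\sigma\,\frac{n-1}{n}\cdot\frac{(1-\kappa)^{-n}-\kappa^{-n}}{A(\kappa)^{1+1/n}}.
$$

For $n=2$ we get $m(t)=(\mu-\sigma\rho_t)^+$. If $v_1>0$, then $m=v_1$ and $q^\star_\infty=(v_1+v_2)/2$. Taking $r=2$ in Corollary 1 recovers (1), and gives the zero order when $v_1\le0$.

**Example 2 (Delage–Ye Set).** Let $|\mathbb E\tilde v-\mu|\le\sqrt{\gamma_1}\,\sigma$ and $\mathbb E(\tilde v-\mu)^2\le\gamma_2\sigma^2$. Among two-point laws with mean $\mu-\sigma z$ and lower mass $t$, the second constraint allows the lower point to go down to $\mu-\sigma z-\sigma\rho_t\sqrt{\gamma_2-z^2}$. This is smallest at $z=\min\{\sqrt{\gamma_1},\sqrt{t\gamma_2}\}$; compare Zhang et al. (2018). With this $z$ at $t=\kappa$,

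$$
m=\mu-\sigma z-\sigma\rho\sqrt{\gamma_2-z^2},\qquad q^\star_\infty=\mu-\sigma z+\frac\sigma2\Big(\frac1\rho-\rho\Big)\sqrt{\gamma_2-z^2},
$$

provided the first expression is positive. Otherwise $m=0$ and ordering nothing is optimal.

### 4.3. Necessity of the Assumptions

**Theorem 2 (Necessity).** *Fix $p$, $c$, and $\alpha$.*

*(i) For a given transport cost, (5) holds for every mean-variance set if and only if $\varphi$ is convex.*

*(ii) Let $\mathcal A$ be convex, $k(u,v)=(u-v)^2$, and $2\alpha m<p$. Then (5) holds if and only if $\mathcal A$ is flat at $\kappa$.*

Thus, if a convex set satisfies (5) for the quadratic cost at a single $\alpha$ with $2\alpha m<p$, it satisfies (5) for every convex cost and every $\alpha$.

### 4.4. Sensitivity and its Implications

Liu et al. (2024) found that the order (1) eventually falls as the price rises. The loss of monotonicity is not specific to variances or squares.

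**Proposition 3 (Sensitivity to Price).** *Let $\mathcal A$ be convex and flat, and let it contain a distribution with finite mean. Let $k(u,v)=h(|u-v|)$ with $h$ finite and convex. For fixed $c$ and $\alpha$, the largest optimal order tends to zero as $p\to\infty$.*

Finiteness of $h$ cannot be dropped. If $h$ is zero on $[0,\theta]$ and infinite beyond, then $\varphi(v)=(v-\theta)^+$. Once $m>\theta$, the optimal order is $q^\star_\infty-\theta$, which increases with the price.

## 5. Extensions

### 5.1. Arbitrary Transport Costs

Fixed charges, concave costs, and costs that vary with the demand level can produce nonconvex transforms. We now allow any transport cost and take $\mathcal A=\mathcal A(\mu,\sigma)$. If $v_1\le0$, then $0\le\Pi^\star_\alpha\le\Pi^\star_\infty=0$ and ordering nothing is optimal. We therefore assume $v_1>0$.

For $\lambda>0$, let $C_\lambda$ be the closed convex envelope of $\varphi(v)+\lambda v^2$ on $\mathbb R_+$. Set $R(0)=0$ and

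$$
R(\lambda)=\min_{x\ge0}\Big\{\kappa\,C_\lambda(x)+\frac{\lambda(\mu-\kappa x)^2}{1-\kappa}\Big\}-\lambda(\mu^2+\sigma^2).
$$

The minimizer $x_\lambda$ exists and is unique by strong convexity. Put

$$
b_\lambda=\frac{\mu-\kappa x_\lambda}{1-\kappa},\qquad q(\lambda)=C_\lambda(x_\lambda)+\lambda b_\lambda(b_\lambda-2x_\lambda).
$$

**Theorem 3 (Optimal Solution: Arbitrary Costs).** *Let $\mathcal A=\mathcal A(\mu,\sigma)$ with $v_1>0$, and let $k$ be any transport cost.*

*(i) The function $R$ is concave and $\Pi^\star_\alpha=p\max_{\lambda\ge0}R(\lambda)$. The positive optimal orders are exactly the numbers $q(\lambda)$ at the positive maximizers of $R$.*

*(ii) If $k(u,v)=h(|u-v|)$ with $h$ increasing, every optimal order is at most $q^\star_\infty=(v_1+v_2)/2$.*

*(iii) For every $k$, every optimal order is at most*

$$
\bar q=\frac{v_2+\sqrt{v_1(2v_2-v_1)}}{2}\ \le\ \frac43\,q^\star_\infty .
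$$

*The displayed inequality is an equality exactly when $v_2=5v_1$. Conversely, each $q\in(0,\bar q)$ is the unique optimal order for some finite continuous transport cost.*

Since $\bar q>q^\star_\infty$, every such instance admits a cost under which misspecification aversion raises the order.

### 5.2. Multiple Products

Consider $M$ products with parameters $p_i,c_i,\kappa_i$ and total profit $\sum_i\pi_i(q_i,u_i)$. The transport cost is $\sum_ik_i(u_i,v_i)$, and $\varphi_i$ is the transform of $k_i$ at price $p_i$.

Let $\mathcal C\ne\emptyset$ consist of the distributions on $\mathbb R_+^M$ with finite means that satisfy a family of constraints $\sum_i\mathbb E[\psi_{ji}(\tilde v_i)]\le\beta_j$, with each $\psi_{ji}$ finite and convex. Writing $G_i$ for the marginals of $G$, let $\mathcal X$ be the closure of

$$
\{x\in\mathbb R^M:\ \text{for some }G\in\mathcal C,\ x_i\ge m_{G_i}(\kappa_i)\text{ for all }i\}.
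$$

**Theorem 4 (Optimal Solution: Multiple Products).** *Suppose each $\varphi_i$ is convex and not identically zero. Then $\mathcal X$ is convex, and the optimal value under misspecification is*

$$
\min_{x\in\mathcal X}\ \sum_i(p_i-c_i)\,\varphi_i(x_i).
$$

*For a minimizer $(m_1,\dots,m_M)$, there are slopes $s_i\in[\varphi'_{i,-}(m_i),\varphi'_{i,+}(m_i)]$ such that it also minimizes $\sum_is_i(p_i-c_i)x_i$ over $\mathcal X$. The problem under ambiguity alone, with prices $s_ip_i$ and unit costs $s_ic_i$, has an optimal order vector $y$. For any such $y$, the orders*

$$
q_i^\star=\big(\varphi_i(m_i)+s_i(y_i-m_i)\big)^+
$$

*are optimal under misspecification.*

The model in Theorems 4 and 5 of Liu et al. (2024) is the case of quadratic costs, known means, and one constraint $\sum_i\mathbb E[\tilde v_i^2]\le K$.

### 5.3. Misspecification Measured by Gelbrich Distance

**Proposition 4 (Gelbrich Penalty).** *Let $\mathcal A=\mathcal A(\mu,\sigma)$ and $k(u,v)=(u-v)^2$. For every $q\ge0$,*

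$$
\inf_F\Big\{\mathbb E_F[\pi(q,\tilde u)]+\alpha\big[(\mu_F-\mu)^2+(\sigma_F-\sigma)^2\big]\Big\}=\Pi_\alpha(q),
$$

*where $F$ ranges over the distributions in $\mathcal P$ with finite mean $\mu_F$ and standard deviation $\sigma_F$.*

The bracket is the squared distance of Gelbrich (1990). This penalty therefore has an analytical solution: the order (1) if $v_1>0$, and zero otherwise.

## 6. Conclusion

For convex costs and flat convex ambiguity sets, misspecification aversion amounts to evaluating one tangent line at the order chosen under ambiguity alone. For the mean-variance set, nonconvex costs require a scalar search and can raise a nondegenerate Scarf order by at most one third. Two questions remain open.

**Sets that are not flat.** Shape constraints and statistical balls can violate flatness. For convex sets of this kind, Theorem 1(i) gives a profit guarantee but not optimality.

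**Cross moments.** Theorem 4 does not cover a full covariance matrix, because averaging each product's lower tail separately need not respect the cross moments.

---

# E-Companion

## EC.1. Technical Lemmas

Both lemmas are classical in substance. The first rests on the conjugacy cited in Section 1.2, and the second is moment duality (Isii 1962).

**Lemma EC.1.** *For every nonempty convex $\mathcal A\subseteq\mathcal P$, the function $L$ is finite, increasing, and convex on $(0,1)$, and*

$$
\inf_{G\in\mathcal A}\mathbb E_G[\pi(q,\tilde v)]=p\inf_{0<t<1}\{L(t)-(t-\kappa)q\}.\tag{EC.1}
$$

*The maximum over $q\ge0$ is $pL(\kappa)$. It is attained exactly on $[L'_-(\kappa),L'_+(\kappa)]$.*

**Proof.** For $q\ge0$ and $t\in[0,1]$,

$$
\mathbb E_G[\min\{q,\tilde v\}]=\int_0^1\min\{q,G^{-1}(w)\}\,dw\le\int_0^tG^{-1}(w)\,dw+(1-t)q.
$$

For fixed $q$, equality holds at $t=G(q)$. The right side is continuous in $t$ as a map into $[0,\infty]$, so its infimum over $(0,1)$ equals the left side. Since $c=p(1-\kappa)$, this gives (EC.1).

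For fixed $t\in(0,1)$, equality holds at $q=G^{-1}(t)$. Hence

$$
t\,m_G(t)=\max_{q\ge0}\{\mathbb E_G[\min\{q,\tilde v\}]-(1-t)q\},\tag{EC.2}
$$

which is jointly convex in $(t,G)$. Minimizing over the convex set $\mathcal A$ shows that $L$ is convex. It is finite and increasing by its definition.

Taking $t=\kappa$ bounds (EC.1) by $pL(\kappa)$. Equality holds exactly when $q$ is a subgradient of $L$ at $\kappa$. Such subgradients exist and are nonnegative. $\square$

**Lemma EC.2.** *Let $f:\mathbb R_+\to\mathbb R$ be bounded and Borel. There is a polynomial $g$ of degree at most two, with $g\le f$ on $\mathbb R_+$, whose common expectation over $\mathcal A(\mu,\sigma)$ equals $\inf_{G\in\mathcal A(\mu,\sigma)}\mathbb E_G[f(\tilde v)]$.*

**Proof.** Let $V(x,y)$ be the infimum of $\mathbb E_G[f(\tilde v)]$ over $G\in\mathcal P$ with first two moments $(x,y)$. It is bounded and convex on the set of attainable moments. That set contains the open set $\{x>0,\ y>x^2\}$, and so has $(\mu,\mu^2+\sigma^2)$ in its interior.

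Let $\ell\le V$ be an affine function that agrees with $V$ at this point. Then $g(v)=\ell(v,v^2)\le V(v,v^2)=f(v)$, and $g$ has the required expectation. $\square$

## EC.2. Proofs

**Proof of Proposition 1.** The minimum defining $\varphi$ is attained by lower semicontinuity, and choosing $u=v$ gives $\varphi(v)\le v$. If $v_n\to v$, the corresponding minimizers are bounded. Passing to subsequences gives $\varphi(v)\le\liminf\varphi(v_n)$.

Let $u(v)$ be the smallest minimizer. For $z\ge0$, the set $\{v:u(v)\le z\}$ is where the minimum over $u\in[0,\min\{z,v\}]$ equals $\varphi(v)$. Both functions are lower semicontinuous, so $u(\cdot)$ is Borel.

For all $u,v\ge0$,

$$
p\min\{q,u\}+\alpha k(u,v)\ge\min\{pq,\ pu+\alpha k(u,v)\}\ge p\min\{q,\varphi(v)\}.
$$

Equality holds throughout if we take $u=u(v)$ when $\varphi(v)<q$, and $u=v$ otherwise. Integrating over couplings and minimizing over $G$ gives the formula for $\Pi_\alpha$.

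Partial minimization preserves joint convexity, so a convex $k$ gives a convex $\varphi$. A convex function on $\mathbb R_+$ that lies between $0$ and $v$ has all its slopes in $[0,1]$.

Finally, for $k(u,v)=h(|u-v|)$ with $h$ convex,

$$
\varphi(v)=v+\min_{0\le x\le v}\int_0^x\big(\alpha h'_+(z)/p-1\big)\,dz.
$$

The integrand is increasing, so the minimum equals $\int_0^v\min\{0,\alpha h'_+(z)/p-1\}\,dz$. This is (3). $\square$

**Proof of Proposition 2.** The constraints are linear in $G$, so both sets are convex. Given $G\in\mathcal A$, let $G^t$ have quantile function $m_G(t)$ on $(0,t]$ and $G^{-1}$ on $(t,1)$. This preserves the mean. By Jensen's inequality, it does not raise the expectation of any convex function.

In case (i), $G^t\in\mathcal A$. Its flatness integral is $t(m_G(t)-m(t))$, which can be made arbitrarily small. Averaging the upper part as well produces a two-point law in $\mathcal A$ with lower point $m_G(t)$. This proves the description of $m(t)$.

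In case (ii), let $G$ have mean $\mu$ and $\mathbb E_G\psi<\beta$. For $y>\mu$, the law $H_y=(1-\mu/y)\delta_0+(\mu/y)\delta_y$ has mean $\mu$, and $\mathbb E_{H_y}\psi\to\infty$ as $y\to\infty$. For large $y$ we therefore have

$$
(1-\varepsilon_y)G+\varepsilon_yH_y\in\mathcal A,\qquad \varepsilon_y=\frac{\beta-\mathbb E_G\psi}{\mathbb E_{H_y}\psi-\mathbb E_G\psi}\to0 .
$$

So $\mathcal A$ is weakly dense in its inequality version, which belongs to class (i).

Under weak convergence, quantile functions converge almost everywhere. By monotonicity they are uniformly bounded on $(0,t]$, so they converge in $L^1(0,t)$. The two versions therefore have the same $m(t)$, and flatness passes to $\mathcal A$. $\square$

**Proof of Theorem 1.** *Part (i).* Put $a=\varphi(m)-sm$. Then $\varphi(v)\ge a+sv$ on $\mathbb R_+$ and $q^\star_\alpha=a+sq^\star_\infty$. Together with $s\ge0$ and $q^\star_\infty\ge m$, this gives the bounds on $q^\star_\alpha$. It also gives $\min\{q^\star_\alpha,\varphi(v)\}\ge a+s\min\{q^\star_\infty,v\}$, and hence

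$$
\pi(q^\star_\alpha,\varphi(v))\ge(p-c)\,a+s\,\pi(q^\star_\infty,v).\tag{EC.3}
$$

By Proposition 1 and (2), $\Pi_\alpha(q^\star_\alpha)\ge(p-c)(a+sm)=(p-c)\varphi(m)$.

*Part (ii).* The laws of $\varphi(\tilde v)$ with $\tilde v\sim G\in\mathcal A$ form a convex set, and their quantile functions are $\varphi\circ G^{-1}$. Define

$$
W(t)=\inf_{G\in\mathcal A}\int_0^t\varphi(G^{-1}(w))\,dw .
$$

By Proposition 1 and Lemma EC.1,

$$
\Pi_\alpha(q)=p\inf_{0<t<1}\{W(t)-(t-\kappa)q\},\qquad\Pi^\star_\alpha=pW(\kappa),\tag{EC.4}
$$

and the optimal orders form the interval $[W'_-(\kappa),W'_+(\kappa)]$.

Jensen's inequality and monotonicity of $\varphi$ give $W(t)\ge t\varphi(m(t))$. Since $\varphi$ is 1-Lipschitz,

$$
\int_0^t\varphi(G^{-1}(w))\,dw\le t\varphi(m(t))+\int_0^t|G^{-1}(w)-m(t)|\,dw.
$$

So $W(t)=t\varphi(m(t))$ whenever $\mathcal A$ is flat at $t$. At $t=\kappa$ this is (5), and part (i) gives optimality.

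*Part (iii).* Now $W(t)=t\varphi(m(t))$ for all $t$. The increasing function $m(t)=L(t)/t$ has one-sided derivatives $(L'_\pm(\kappa)-m)/\kappa$ at $\kappa$. The one-sided chain rule gives

$$
W'_\pm(\kappa)=\varphi(m)+\varphi'_\pm(m)\big(L'_\pm(\kappa)-m\big).
$$

When $m=0$, both $L$ and $W$ vanish on $(0,\kappa]$, so the formula for $W'_-$ holds in that case too. These two numbers are the endpoints of the interval described by (4).

*Part (iv).* By (3), $\varphi(m)$ and $\varphi'_\pm(m)$ increase with $\alpha$. The nonnegative factors $L'_\pm(\kappa)-m$ do not depend on $\alpha$. $\square$

**Proof of Theorem 2.** Both "if" statements follow from Theorem 1 and Proposition 2.

*Part (i).* Take $0\le x<y$ and $\theta\in(0,1)$. Put $z=\theta x+(1-\theta)y$ and $\tau^2=\theta(1-\theta)(y-x)^2$. For $b>y$, let

$$
G_b=\kappa\theta\,\delta_x+\kappa(1-\theta)\,\delta_y+(1-\kappa)\,\delta_b .
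$$

Its mean is $z+(1-\kappa)(b-z)$ and its variance is $\kappa\tau^2+\kappa(1-\kappa)(b-z)^2$. By Example 1, the value of $m$ for the mean-variance set containing $G_b$ is

$$
m_b=\Big(z+(1-\kappa)(b-z)-\sqrt{(1-\kappa)\tau^2+(1-\kappa)^2(b-z)^2}\Big)^+,
$$

which tends to $z$ as $b\to\infty$.

Bound $\min\{q,\varphi\}$ by $\varphi$ at $x$ and $y$, and by $q$ at $b$. For every $q$, this gives

$$
\mathbb E_{G_b}[\pi(q,\varphi(\tilde v))]\le(p-c)\big(\theta\varphi(x)+(1-\theta)\varphi(y)\big).
$$

So (5) implies $\varphi(m_b)\le\theta\varphi(x)+(1-\theta)\varphi(y)$. By lower semicontinuity, the same bound holds for $\varphi(z)$. Hence $\varphi$ is convex.

*Part (ii).* By (3), $\varphi(v)=\alpha v^2/p$ on a neighborhood of $m$ in $\mathbb R_+$. The function

$$
B(v)=\varphi(v)-\varphi(m)-\varphi'(m)(v-m)
$$

is therefore convex, nonnegative, and zero only at $m$. By convexity, for each $\varepsilon>0$ there is a $K$ with $|v-m|\le\varepsilon+KB(v)$ on $\mathbb R_+$. Since $m_G(\kappa)\ge m$ and $\varphi'(m)\ge0$, every $G\in\mathcal A$ satisfies

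$$
\int_0^\kappa|G^{-1}(w)-m|\,dw\le\varepsilon+K\Big(\int_0^\kappa\varphi(G^{-1}(w))\,dw-\kappa\varphi(m)\Big).
$$

By (5) and (EC.4), the infimum of the bracket over $\mathcal A$ is zero. Letting $\varepsilon\to0$ proves flatness at $\kappa$. $\square$

**Proof of Proposition 3.** Let $\mu_0<\infty$ be the mean of a member of $\mathcal A$. Then $m(t)\le\mu_0$ and $L(1-)\le\mu_0$. By Theorem 1(iii) and (3), every optimal order is at most

$$
\frac{\alpha h(\mu_0)}{p}+\alpha h'_+(\mu_0)\frac{L'_+(\kappa)}{p}.
$$

Convexity of $L$ gives

$$
\frac{L'_+(\kappa)}{p}=\frac{(1-\kappa)L'_+(\kappa)}{c}\le\frac{L(1-)-L(\kappa)}{c}.
$$

As $p\to\infty$ we have $\kappa\to1$, so both terms tend to zero. $\square$

**Proof of Theorem 3.** A *parabola* is a function $g(v)=q-\lambda(v-b)^2$ with $\lambda>0$. We call $q$ its height and $b$ its vertex, and we call it *feasible* if $g\le\varphi$ on $\mathbb R_+$. Write $\mathbb E g$ for the common expectation of a quadratic over $\mathcal A(\mu,\sigma)$, and define

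$$
\Psi(g)=\mathbb E g-(1-\kappa)\max_{\mathbb R}g=\kappa q-\lambda\big(\sigma^2+(b-\mu)^2\big).
$$

*Step 1: Orders correspond to parabolas.* The function $\Pi_\alpha$ is Lipschitz, vanishes at zero, and is at most $p\mu-cq$. It therefore attains its maximum, which is nonnegative. A feasible parabola of height $q\ge0$ lies below $\min\{q,\varphi\}$, so $\Pi_\alpha(q)\ge p\Psi(g)$.

Conversely, let $q>0$ be an optimal order. Lemma EC.2 gives a polynomial $g\le\min\{q,\varphi\}$ of degree at most two with $p\,\mathbb E g=\Pi^\star_\alpha+cq>0$. This polynomial has $g(0)\le0$, is positive somewhere on $\mathbb R_+$, and is bounded above there. It is thus a parabola with a positive vertex and a height $q'\in(0,q]$. Now

$$
\Pi^\star_\alpha\ge\Pi_\alpha(q')\ge p\Psi(g)=\Pi^\star_\alpha+c(q-q'),
$$

so $q'=q$ and $p\Psi(g)=\Pi^\star_\alpha$.

A parabola with $\Psi(g)\ge0$ has positive height. It follows that $\Pi^\star_\alpha=p\max\{0,\sup\Psi\}$, where the supremum is over feasible parabolas. Call a feasible parabola *optimal* if $p\Psi(g)=\Pi^\star_\alpha$. The positive optimal orders are exactly the heights of optimal parabolas. An optimal parabola has $b>0$, because $g(0)\le0<\mathbb E g$.

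*Step 2: Part (i).* A function and its closed convex envelope have the same affine minorants. So, for given $(\lambda,b)$, the largest feasible height is

$$
\lambda b^2+\inf_{x\ge0}\{C_\lambda(x)-2\lambda bx\}.
$$

The optimality condition for $x_\lambda$ says that it minimizes $C_\lambda(x)-2\lambda b_\lambda x$ over $\mathbb R_+$. The largest height at $b=b_\lambda$ is therefore $q(\lambda)$.

For general $b$, bounding the infimum by its value at $x_\lambda$ gives

$$
\Psi(g)\le R(\lambda)-\lambda(1-\kappa)(b-b_\lambda)^2 .
$$

Among feasible parabolas with a given $\lambda$, the maximum of $\Psi$ is thus $R(\lambda)$. It is attained only at vertex $b_\lambda$ and height $q(\lambda)$.

The feasible parabolas form a convex set, on which $\Psi$ is concave and $\lambda$ is linear. Hence $R$ is concave on $(0,\infty)$. Since $C_\lambda\ge0=C_\lambda(0)$, we have $R(\lambda)=O(\lambda)$, so $R$ is continuous at zero. Part (i) now follows from Step 1.

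*Step 3: The vertex is at most $v_2$.* Let $g$ be optimal. If $D$ is a quadratic and $g+\varepsilon D$ is feasible for small $\varepsilon>0$, then differentiating $\Psi(g+\varepsilon D)$ at zero gives

$$
\mathbb E D-(1-\kappa)D(b)\le0.\tag{EC.5}
$$

Taking $D(v)=-(v-v_1)^2$ yields

$$
(1-\kappa)(b-v_1)^2\le\sigma^2+(\mu-v_1)^2=\sigma^2/\kappa=(1-\kappa)(v_2-v_1)^2 .
$$

Hence $b\le v_2$.

*Step 4: Part (ii).* For increasing $h$,

$$
\varphi(v)=\inf_{x\ge0}\{(v-x)^++\alpha h(x)/p\},
$$

so $\varphi$ is increasing and 1-Lipschitz.

Let $g$ be optimal. The function $\varphi-g$ is continuous and grows quadratically. Its minimum on $\mathbb R_+$ is zero, since otherwise $g$ could be raised. Let $x$ be its smallest zero. There is no zero above $b$, because $\varphi(v)\ge\varphi(b)\ge q>g(v)$ there. So all zeros lie in $[x,b]$.

For $\eta>0$, take $D(v)=(v-x+\eta)(v-b-\eta)$. It is nonpositive on $[x-\eta,b+\eta]$. On the rest of $\mathbb R_+$, the function $\varphi-g$ is at least a positive multiple of $1+v^2$. So $g+\varepsilon D$ is feasible for small $\varepsilon$. Applying (EC.5) and letting $\eta\to0$ gives

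$$
(\mu-x)(b-\mu)\ge\sigma^2 .
$$

Since $x\le b$, both factors are positive. Step 3 gives $b-\mu\le\sigma/\rho$, and therefore $x\le v_1$.

Comparing $g$ with $\varphi$ just to the right of $x$ gives $g'(x)=2\lambda(b-x)\le1$. Consequently,

$$
q=\varphi(x)+\lambda(b-x)^2\le x+\frac{b-x}2\le\frac{v_1+v_2}{2}.
$$

*Step 5: The bound in part (iii).* Let $g$ be optimal, and put $w=\sqrt{(\sigma^2+(b-\mu)^2)/\kappa}$. From $\Psi(g)\ge0$ we get $\lambda\le q/w^2$. Since $g(v)\le v$,

$$
q\le v+q\,(v-b)^2/w^2\qquad\text{for all }v\ge0 .
$$

Taking $v=0$ gives $w\le b$. If $q>b/2$, we may take $v=b-w^2/(2q)\ge0$, which gives $4q^2-4bq+w^2\le0$. Whether or not $q>b/2$, we obtain

$$
q\le\tfrac12\big(b+\sqrt{b^2-w^2}\big).
$$

As a function of $b\le v_2$, the quantity $b^2-w^2$ has derivative $2(\mu-(1-\kappa)b)/\kappa\ge2v_1>0$. At $b=v_2$ we have $w=v_2-v_1$. Hence $q\le\bar q$.

The inequality $\bar q\le\frac43q^\star_\infty$ reads $3\sqrt{v_1(2v_2-v_1)}\le4v_1+v_2$. After squaring, this is $(5v_1-v_2)^2\ge0$.

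*Step 6: Attainment.* Fix $q\in(0,\bar q)$ and let $g(v)=q-\lambda(v-v_2)^2$, where

$$
\lambda=\frac{q}{v_2^2}\quad\text{if }q\le\frac{v_2}2,\qquad \lambda=\frac1{4(v_2-q)}\quad\text{otherwise.}
$$

In the first case, $g(v)=\lambda v(2v_2-v)\le v$ on $\mathbb R_+$, and $g(v_1)>0$. In the second case, the minimum of $v-g(v)$ over $\mathbb R$ is zero. Also $g(v_1)>0$, because $4q(v_2-q)>(v_2-v_1)^2$ for $v_2/2<q<\bar q$.

Set

$$
f(v)=\big(g(\min\{v,v_2\})\big)^+,\qquad k(u,v)=\frac p\alpha\,(f(v)-u)^+.
$$

Since $0\le f(v)\le v$, this is a finite continuous transport cost with $\varphi=f$. The parabola $g$ is feasible.

Evaluate $\mathbb E$ under the law $\kappa\delta_{v_1}+(1-\kappa)\delta_{v_2}\in\mathcal A(\mu,\sigma)$. Every feasible parabola $\hat g$ then satisfies

$$
\Psi(\hat g)=\kappa\hat g(v_1)+(1-\kappa)\big(\hat g(v_2)-\max\hat g\big)\le\kappa f(v_1)=\Psi(g).
$$

Equality forces $\hat g$ to have vertex $v_2$ and to touch $f$ at $v_1$. Since $v_1>0$ and $f=g$ near $v_1$, the slopes of $\hat g$ and $g$ also agree there. Hence $\hat g=g$. Finally, $\Psi(g)>0$, so the zero order is not optimal. By Step 1, $q$ is the unique optimal order. $\square$

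**Proof of Theorem 4.** Applying the proof of Proposition 1 to each coordinate, the objective equals

$$
\inf_{G\in\mathcal C}\sum_i\mathbb E_G[\pi_i(q_i,\varphi_i(\tilde v_i))].
$$

The set $\mathcal X\subseteq\mathbb R^M_+$ is convex by (EC.2). Each $\varphi_i$ is continuous and tends to infinity, so the minimum over $\mathcal X$ is attained. Extend each $\varphi_i$ by zero to the negative half-line. The optimality condition for a finite convex function on a convex set then supplies the slopes $s_i\ge0$.

*Upper bound.* For $G\in\mathcal C$, average each marginal below level $\kappa_i$, as in the proof of Proposition 2. The product of the resulting marginals belongs to $\mathcal C$. Under it, $\tilde v_i=m_{G_i}(\kappa_i)$ with probability at least $\kappa_i$.

Bound $\min\{q_i,\varphi_i\}$ by $\varphi_i$ on mass $\kappa_i$ at this point, and by $q_i$ on the remaining mass. The objective at any order vector is then at most $\sum_i(p_i-c_i)\varphi_i(m_{G_i}(\kappa_i))$. By monotonicity and continuity, the infimum of this over $G$ is the stated minimum.

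*Lower bound.* For $t\in(0,1)^M$, let

$$
\Lambda(t)=\inf_{G\in\mathcal C}\sum_is_ip_i\,t_i\,m_{G_i}(t_i).
$$

This function is finite, and convex by (EC.2). As in Lemma EC.1, the objective under ambiguity alone with the scaled prices and costs is

$$
\inf_t\Big\{\Lambda(t)-\sum_is_ip_i(t_i-\kappa_i)y_i\Big\}.
$$

A subgradient of $\Lambda$ at $(\kappa_1,\dots,\kappa_M)$ is nonnegative and vanishes in each coordinate with $s_i=0$. It can therefore be written as $(s_ip_iy_i)_i$ with $y\ge0$. So the scaled problem attains its optimal value, which is $\Lambda(\kappa_1,\dots,\kappa_M)=\sum_is_i(p_i-c_i)m_i$.

For any optimal $y$, put $a_i=\varphi_i(m_i)-s_im_i$. Replacing a negative order by zero increases $\pi_i$. As in (EC.3), we therefore have

$$
\pi_i(q_i^\star,\varphi_i(v))\ge\pi_i(a_i+s_iy_i,\varphi_i(v))\ge(p_i-c_i)a_i+s_i\pi_i(y_i,v).
$$

Summing over $i$ and taking the worst-case expectation gives the lower bound $\sum_i(p_i-c_i)\varphi_i(m_i)$. $\square$

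**Proof of Proposition 4.** Write $\Delta^2=(\mu_F-\mu)^2+(\sigma_F-\sigma)^2$ with $\Delta\ge0$. By the Cauchy–Schwarz inequality, $d_k(F,\mathcal A)\ge\Delta^2$. Also $d_k(F,\mathcal A)=\infty$ when $F$ has an infinite second moment. So the Gelbrich objective is at most $\Pi_\alpha(q)$.

For the reverse inequality, fix $F$ and $t\in(0,1)$. Cauchy–Schwarz gives $m_F(t)\ge(\mu_F-\sigma_F\rho_t)^+$, while Example 1 gives $m(t)=(\mu-\sigma\rho_t)^+$. Hence

$$
(m(t)-m_F(t))^+\le|(\mu-\mu_F)-\rho_t(\sigma-\sigma_F)|\le\Delta\sqrt{1+\rho_t^2}=\Delta/\sqrt t .
$$

By the definition of $\varphi$ and flatness of $\mathcal A(\mu,\sigma)$,

$$
pt\,m_F(t)+\alpha\Delta^2\ge t\Big(p\,m_F(t)+\alpha\big[(m(t)-m_F(t))^+\big]^2\Big)\ge pt\,\varphi(m(t))=pW(t).
$$

Subtract $p(t-\kappa)q$ and take the infimum over $t$. By (EC.1) for the singleton $\{F\}$ and by (EC.4), we obtain $\mathbb E_F[\pi(q,\tilde u)]+\alpha\Delta^2\ge\Pi_\alpha(q)$. $\square$
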